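# COVER-X: Toward Connected Markov Blankets at Near-optimal Query Cost for Deep Graph Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A prediction of a deep graph network (DGN) can be explained by a Markov blanket whose features lie on a connected subgraph. Lv, Zhang and Chen proved that their explainer HENCE-X finds such a blanket if the model's behavior has a perfect map, the necessary vertices are connected to the target, and all independence tests are exact. Their theorem bounds neither the size of the blanket nor the number of samples. We propose COVER-X, which needs none of the three conditions. For every black-box model under independent perturbations, it competes with the best connected explanation having $k$ features and $r$ edges. It loses constant factors in size and in unexplained mutual information, plus an additive $\varepsilon$ in the latter. It runs in expected polynomial time with $\tilde O((k+H)/\varepsilon)$ queries, where $H$ is a covering entropy of the graph and $\tilde O$ hides only powers of $\log(k/\varepsilon)$. With degree at most $\Delta$ and at most $d$ features per vertex, $H=O(r\log\Delta+k\log d)$, however large the graph is. We also prove an $\Omega(H/\varepsilon)$ lower bound for each individual graph. When the minimal Markov blanket fits the budgets, COVER-X recovers it exactly.

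## 1 INTRODUCTION

Deep graph networks combine node features with topology, but their output does not show which inputs mattered. Consider a DGN that assigns a research area to an author in a citation network. A useful explanation names a few keywords, together with a small connected set of papers and coauthors that carry them. If the prediction is independent of everything else given these keywords, they form a *Markov blanket*.

PGM-Explainer [20] introduced this criterion for DGNs, and HENCE-X [16] extended it to individual features on heterogeneous graphs. The main result of Lv, Zhang and Chen [16, Theorem 3.7] is that HENCE-X, given exact independence tests, outputs a Markov blanket under two hypotheses:

- the model behavior distribution has a perfect map;
- every necessary vertex is joined to the target through necessary vertices.

Their algorithm needs both. If the prediction is the parity of two uniformly perturbed keywords, marginal screening discards both keywords. If a coauthor matters but the shared paper does not, the search stops before reaching the coauthor. Moreover, a trained network may depend slightly on every input, so that its only exact blanket is the whole input.

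Other work addresses parts of the problem. Weaker faithfulness conditions allow interactions of bounded order [15]. Tolerant junta testers handle arbitrary Boolean functions with $\mathrm{poly}(k/\varepsilon)$ queries, but ignore the graph [5, 13]. We know of no earlier result that determines what it costs to explain an arbitrary model on a given graph.

There are three difficulties. First, important features may be invisible until many others are fixed, and large conditioning sets are expensive. Second, locating features separately costs a factor logarithmic in the size of the graph, and the vertices leading to them may give no signal. Third, the features and the subgraph that connects them must be chosen together.

We propose COVER-X to address them. It clamps random sets of inputs and runs only marginal tests. It screens hashed groups of features and decodes the results jointly along trees. It then grows a fractional blanket inside a Steiner tree polytope. We prove that the output is near-optimal for every model (Theorem 3.7), that it yields the minimal exact blanket (Theorem 3.8), and that its query cost is optimal up to logarithmic factors on every graph with $H=\Omega(k)$ (Theorem 4.2).

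## 2 BACKGROUND AND DEFINITIONS

As in [16], the explainer may query the model but cannot inspect it. Our queries are adaptive.

### 2.1 Explaining a Deep Graph Network

Let $G=(V,E)$ be the connected, undirected computational graph of a target $t$. The features are numbered $[n]=\{1,\dots,n\}$, and feature $i$ sits on vertex $v(i)$. Vertices may carry different numbers of features, so $G$ may be heterogeneous.

The bit $X_i$ records whether feature $i$ is perturbed. The explainer draws these bits independently, with $\Pr[X_i=1]=\pi_i\in[\pi_0,1-\pi_0]$ for a constant $\pi_0>0$. The prediction variable $\Phi$ takes $C\ge2$ values. The rule in [16] has $C=3$, and we regard its score thresholds as fixed in advance.

A *query* submits $x\in\{0,1\}^n$ and receives an independent draw from $\Pr[\Phi\in\cdot\mid X=x]$. This conditional law is arbitrary and may be deterministic.

### 2.2 Markov Blanket as Criterion

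All logarithms are natural. For $S\subseteq[n]$, define
$$f(S)=I(\Phi;X_S),\qquad R(S)=f([n])-f(S)=I(\Phi;X_{[n]\setminus S}\mid X_S).$$
The *residual* $R(S)$ lies in $[0,\ln C]$ and vanishes exactly when $S$ is a Markov blanket.

The function $f$ is nondecreasing. It is also supermodular: for $i\notin A$, independence gives
$$f(A\cup\{i\})-f(A)=I(\Phi,X_A;X_i),\tag{1}$$
which is nondecreasing in $A$.

### 2.3 Towards Concise Connected Explanation

**Definition 2.1 (Explanation).** The family $\mathcal F(k,r)$ consists of the sets $S\subseteq[n]$ such that $|S|\le k$ and some subtree of $G$ with at most $r$ edges contains $t$ and $v(S)$. We write $\mathrm{OPT}=\min_{S\in\mathcal F(k,r)}R(S)$.

The set is the feature-level explanation and the tree is the topological-level explanation. The tree may pass through vertices with no selected feature.

Throughout, $1\le k\le n$ and $0\le r<|V|$ are integers, and $0<\varepsilon\le1/2$. We fix rational constants $\alpha,\beta>1$ with $1/\alpha+1/\beta<1$. Implicit constants depend only on $\alpha,\beta,\pi_0,C$.

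**Definition 2.2 (Connected blanket problem).** Given $k,r,\varepsilon$ and query access, output $\hat S\in\mathcal F(\alpha k,2\alpha r)$ and its tree, such that
$$\mathbb E\,R(\hat S)\le\beta\,\mathrm{OPT}+\varepsilon.$$

**Definition 2.3 (Covering entropy).** The number $H$ is given by
$$e^{-H}=\max_\lambda\ \min_{M\in\mathcal F(k,r)}\ \Pr_{D\sim\lambda}[M\subseteq D]=\min_\nu\ \max_{D\in\mathcal F(\alpha k,2\alpha r)}\ \Pr_{M\sim\nu}[M\subseteq D].$$
Here $\lambda$ ranges over distributions on $\mathcal F(\alpha k,2\alpha r)$, and $\nu$ over distributions on $\mathcal F(k,r)$.

The two expressions agree by the minimax theorem. The entropy depends on the graph, the placement of features and the budgets, but not on the model.

## 3 THE PROPOSED EXPLAINER

COVER-X consists of sample generation, variable screening and blanket growing. All proofs appear in Section 7.

Let $c_0$ be the absolute constant of Fact 7.1, and put $c_1=8(c_0+3)/\pi_0+\ln C$. The parameters are
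$$\gamma=\frac{1-1/\alpha-1/\beta}{7},\quad \varepsilon_0=\frac{\varepsilon}{2\beta},\quad q_0=\frac\gamma k,\quad \Lambda=\ln\frac1{q_0},\quad \rho=\frac{\varepsilon_0}{8c_1\Lambda^2},\quad u=\frac\rho k,$$
$$b=8\lceil 2\ln C+1\rceil,\quad P=\lceil(e\alpha kb/\rho)^2\rceil,\quad J=\lceil4b/\rho\rceil,\quad T=\lceil2\Lambda\ln(1/\rho)\rceil,$$
$$N_0=\lceil(4k/\rho)\ln(2k/\rho)\rceil,\qquad N_1=\lceil k\Lambda/(2\gamma\varepsilon_0)\rceil.$$
Note that $\gamma<1/7$ and $\Lambda>1$. We write $L=\ln(2k/\varepsilon)$.

### 3.1 Sample Generation

Suppose each query yields an independent sample of $(Z_1,\dots,Z_p,\Phi)$, where the $Z_j$ are bits with known means in $[\pi_0,1-\pi_0]$. Put $a_j=I(\Phi;Z_j)$.

The *random-level test* draws $U$ uniformly from $[0,1]$ and returns $\varnothing$ if $U<u$. Otherwise it takes
$$m=\left\lceil\frac{16C\ln(4Cp/u)}{\pi_0\gamma^2U}\right\rceil$$
samples, computes the plug-in estimates $\hat a_j$ of Section 7.2, and returns $B=\{j:\hat a_j\ge U\}$. Expensive levels are rare, and each variable is reported at a rate close to its information.

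**Lemma 3.1.** *For any $u\in(0,1/2]$, the test makes $O(\ln(p/u)\ln(1/u))$ queries in expectation, and*
$$(1-2\gamma)a_j-2u\le\Pr[j\in B]\le(1+3\gamma)a_j+u/p.$$

To *clamp around* a set $S$, first draw $q\in[q_0,1]$ with density $1/(\Lambda q)$. Let $A_q$ contain $S$, and each other feature independently with probability $1-q$. Then draw the values of $X_{A_q}$ once and hold them fixed. The information exposed by clamping is measured by
$$g_i(S)=\int_{q_0}^1\mathbb E\big[f(A_q\cup\{i\})-f(A_q)\big]\frac{dq}q,$$
a truncated form of Owen's integral for the Shapley value [19].

For a competitor $M$ with $|M|\le k$, and for $W\subseteq M$, define
$$\ell(W)=f(M)-f(M\setminus W),\qquad \Psi(W)=\int_{q_0}^1\mathbb E\,\ell(W_q)\frac{dq}q,$$
where $W_q$ keeps each element of $W$ independently with probability $q$. The function $\Psi$ is a truncated Hart–Mas-Colell potential [9].

**Lemma 3.2.** *For every $S$, we have $\sum_i g_i(S)\le R(S)$. The function $\Psi$ is submodular, and $\Psi\le\Lambda\ell$. For $W=M\setminus S$ and $i\in W$, the numbers $\psi_i=\Psi(W)-\Psi(W\setminus\{i\})$ satisfy*
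$$0\le\psi_i\le g_i(S),\qquad \sum_{i\in W}\psi_i\ge(1-\gamma)\ell(W).$$

We use two kinds of probe.

- A **direct probe** at $S$, with candidate set $K$, clamps around $S$. Each query resamples all unclamped bits. The test is applied to the bits $X_i$ with $i\in K\setminus A_q$, and returns $\varnothing$ if there are none.
- A **hashed probe** at $S$ clamps around $S$. It then draws a uniformly random map $h:[n]\to[P]$ and two independent copies $X^0,X^1$ of $X$. Each query draws a uniform $Z\in\{0,1\}^P$ and sets every unclamped bit $i$ to $X_i^{Z_{h(i)}}$. The test is applied to $Z_1,\dots,Z_P$.

**Lemma 3.3.** *A direct probe returns $B\subseteq K\setminus S$ with*
$$\Lambda\,\mathbb E|B|\le(1+3\gamma)R(S)+\Lambda u,\qquad \Lambda\Pr[i\in B]\ge(1-2\gamma)g_i(S)-2\Lambda u\quad(i\in K).$$
*A hashed probe returns $B\subseteq[P]$ with*
$$\mathbb E|B|\le b/8,\qquad \Pr[h(i)\in B]\ge\frac{\pi_0\,g_i(S)}{4\Lambda}-2u\quad(i\in[n]).$$

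### 3.2 Markov Blanket Searching

#### 3.2.1 Variable Screening

Following [16], we call the set $K$ of features that survive screening the *basket*. Ours starts empty and is enlarged in $T$ phases. Each phase makes attempts with $N=N_0,2N_0,4N_0,\dots$ until one succeeds.

An attempt runs $N$ independent hashed probes $(h_s,B_s)$ at $K$. It gives each feature the score $w_i=|\{s:h_s(i)\in B_s\}|$, and we write $w(D)=\sum_{i\in D}w_i$. Starting from $K'=K$, the attempt repeats three steps, which need no further queries.

**Step 1.** Give each $i\notin K'$ the prize $\max(0,w_i-\rho N/k)$, and give each vertex the total prize of its features. Use Fact 7.1 to find a tree containing $t$ that has at most $r$ edges and at least $1/c_0$ of the largest possible prize.

**Step 2.** If its prize is at most $\rho N$, the attempt *succeeds* and $K'$ becomes the basket.

**Step 3.** Otherwise, add to $K'$ the $k$ features of largest positive prize on the tree, or all features of positive prize on it if there are fewer than $k$. If $J$ groups have now been added, the attempt *aborts* and $K'$ is discarded.

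In a large graph, many irrelevant features can score highly through hash collisions. The next lemma limits how often they fit on one small tree. It is the only place where $H$ enters the upper bound.

**Lemma 3.4.** *An attempt with $N\ge4(H+3)/\rho$ aborts with probability at most $1/4$.*

**Proposition 3.5.** *Screening makes $O((kL+H)L^6/\varepsilon)$ queries in expectation and returns a basket with $|K|\le TJk$. For each fixed $M\in\mathcal F(k,r)$,*
$$\mathbb E\,R(M\cap K)\le R(M)+\varepsilon_0.$$

#### 3.2.2 Blanket Growing

Let $\mathcal Y$ be the polytope of vectors $y\in[0,1]^K$ with $\sum_i y_i\le k$ for which there are edge weights $z\ge0$ satisfying
$$\sum_{e\in E}z_e\le r,\qquad \sum_{e\text{ leaving }V'}z_e\ge y_i\quad\text{whenever }v(i)\in V'\subseteq V\setminus\{t\}.$$
It contains $0$ and the indicator of every member of $\mathcal F(k,r)$ that lies in $K$.

Start with $\omega^1=0$. For $s=1,\dots,N_1$, set
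$$y^s=\arg\max_{y\in\mathcal Y}\Big(\langle\omega^s,y\rangle-\frac{\|y\|_2^2}{4\gamma}\Big),\qquad S_s=\{i\in K:y_i^s\ge1/\alpha\}.\tag{2}$$
Run a direct probe at $S_s$, obtain $B_s$, and put $\omega^{s+1}=\omega^s+\mathbf 1_{B_s}$. This is dual averaging [18] combined with threshold rounding [4].

**Lemma 3.6.** *Every $S_s$ belongs to $\mathcal F(\alpha k,2\alpha r)$, and a tree witnessing this can be found in polynomial time. For every $M\in\mathcal F(k,r)$ with $M\subseteq K$,*
$$\frac1{N_1}\sum_{s=1}^{N_1}\mathbb E\,R(S_s)\le\beta\big(R(M)+\varepsilon_0\big).$$

#### 3.2.3 Algorithm

```
Algorithm 1: COVER-X
Input: query access to the DGN, graph G, target t, k, r, ε
K ← ∅
repeat T times                               /* screening */
    N ← N0
    while an attempt with N hashed probes at K aborts: N ← 2N
    K ← the basket of the successful attempt
ω ← 0
for s = 1, …, N1                             /* growing */
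    compute S_s by Equation (2)
    ω ← ω + indicator of a direct probe at S_s
return a uniformly random S_s and its tree
```

#### 3.2.4 Theoretical Guarantee of the Algorithm

**Theorem 3.7.** *For every graph and every model, Algorithm 1 outputs a set $\hat S$ of at most $\alpha k$ features, on a tree that contains $t$ and has at most $2\alpha r$ edges, such that*
$$\mathbb E\,R(\hat S)\le\beta\min_{S\in\mathcal F(k,r)}R(S)+\varepsilon.$$
*It is not given $H$, and its expected number of queries is*
$$O\Big(\frac{k+H}{\varepsilon}\,\ln^7\frac{2k}{\varepsilon}\Big).$$
*Its expected running time is polynomial in $n$, $|V|$ and $1/\varepsilon$, counting a query, a random draw or an elementary real operation as one step.*

### 3.3 Exact and Minimal Explanation

Let $M_0$ be the set of features $i$ such that flipping $x_i$ changes the law of $\Phi$ for some $x$. The model depends only on $x_{M_0}$, so $M_0$ is a Markov blanket under *every* perturbation law, including dependent ones. Under any law of full support, the Markov blankets are exactly the supersets of $M_0$.

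**Theorem 3.8.** *Suppose that $M_0\in\mathcal F(k,r)$, and that we are given $\eta\in(0,1/2]$ with $R([n]\setminus\{i\})\ge\eta$ for all $i\in M_0$. Then Algorithm 1, followed by a shrinking step, outputs exactly $M_0$ with probability at least $9/10$, on a tree with at most $2\alpha r$ edges. The expected number of queries is $O((k+H)\eta^{-1}\ln^7(2k/\eta))$.*

The budget condition always holds for $k=n$ and $r=|V|-1$, and a positive $\eta$ always exists. Thus we obtain the blanket promised by [16, Theorem 3.7] without either of its hypotheses and with finitely many queries, and the blanket is minimal. When the connectivity hypothesis does hold, $r=|M_0|$ edges suffice.

## 4 THEORETICAL EVALUATION

We evaluate COVER-X against the limits on all explainers. We report no experiments.

### 4.1 Size of the Covering Entropy

**Proposition 4.1.** *If $G$ has maximum degree $\Delta$ and at most $d$ features per vertex, then*
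$$H\le\min\{k\ln(n+1),\ 2r\ln(\Delta+1)+r+1+k\ln d\}.$$
*If some tree containing $t$ with at most $r$ edges carries $n'\ge\alpha k$ features, then $H\ge k\ln(n'/(\alpha k))$.*

### 4.2 Optimality on a Given Graph

**Theorem 4.2.** *Fix any graph, feature placement and budgets with $H\ge3$, and let $\varepsilon\le\pi_0/4$. Suppose an explainer solves the connected blanket problem for all models with at most $Q$ expected queries. Then $Q\ge\pi_0H/(144\varepsilon)$, whatever its running time. If it need only handle deterministic models, then $Q\ge H/36$.*

By Proposition 4.1, $H\ge k$ as soon as one admissible tree carries $e\alpha k$ features. On every such graph with $H\ge3$, the query complexity is therefore $H/\varepsilon$ up to powers of $\ln(2k/\varepsilon)$.

Connectivity can save a polynomial factor. Take a complete binary tree of depth $k$ rooted at $t$, with $\lceil e\alpha\rceil$ features per vertex and $r=k$. Then $H=\Theta(k)$, so COVER-X uses $\tilde O(k/\varepsilon)$ queries. A method that competes with all sets of $k$ features corresponds to $r=|V|-1$. There $H=\Omega(k^2)$, and $\Omega(k^2/\varepsilon)$ queries are necessary.

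## 5 RELATED WORK

**Explaining DGNs.** GNNExplainer [21] optimizes a mutual information objective with continuous masks. PGM-Explainer [20] and HENCE-X [16] search for Markov blankets, building on Grow-Shrink [17]. Lee, Krishnamoorthy and Piatkowski [15] extend Grow-Shrink under bounded-order faithfulness and bounded separators. Our results place no bound on the order of interactions.

**COVER-X vs. HENCE-X.** The multi-level problem and the division into screening, growing and shrinking come from [16]. HENCE-X uses one batch of independent samples, a setting in which feature selection needs exponentially many samples in $k$ in the worst case [3]. Chosen queries let us avoid that cost.

**COVER-X vs. junta algorithms.** The bicriteria form of our guarantee follows Blais et al. [5], who obtain it for Boolean influence through Lagrangian submodular minimization. Iyer, Tal and Whitmeyer [13] select coordinates by normalized influence, using random restrictions. Chen et al. [7] combine random restrictions with tests at several scales to find the relevant variables of an exact junta distribution in $\tilde O(k/\varepsilon^2)\log n$ conditional samples. These are the closest precedents for our probes. Bassan, Huang and Katz [2] use supermodularity for global explanations. None of these works treats connected outputs or gives query bounds adapted to a graph.

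**COVER-X vs. structured sparsity.** For linear measurements, replacing $k\log n$ by the entropy of a family of supports is the idea of model-based compressive sensing [1]. Hegde, Indyk and Schmidt [11] implement it on graphs with Steiner routines. We prove such a bound for arbitrary nonlinear models, using a list-recovery argument of the kind found in group testing [12]. Steiner trees with submodular penalties admit constant-factor approximations given exact penalty values [10], whereas we must pay for every observation.

## 6 CONCLUSION

Connected Markov blankets can be found without a perfect map, a connectivity hypothesis or exact tests. The covering entropy of the graph governs the cost of finding a near-optimal one. A gap remains between our bounds when $H=o(k)$, and in the dependence on $\varepsilon$ for deterministic models. We do not claim that the approximation constants or the logarithmic factors are optimal.

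## 7 SUPPLEMENTARY MATERIALS

### 7.1 Cited Results

**Fact 7.1 ([6]).** *There is an absolute constant $c_0$ with the following property. Given nonnegative vertex prizes, a polynomial-time algorithm finds a tree containing $t$ with at most $r$ edges whose prize is at least $1/c_0$ of the maximum over such trees.*

This follows from their constant-factor algorithm for rooted orienteering, because a doubled tree splits into two walks from $t$ of length at most $r$.

**Fact 7.2 ([8]).** *Suppose edge weights $z\ge0$ give weight at least $1$ to every cut separating two terminals. Then a tree containing the terminals, with at most $2\sum_e z_e$ edges, can be found in polynomial time.*

**Fact 7.3 ([14]).** *Convex quadratic programs with rational data can be solved exactly in polynomial time.*

We also use three standard Chernoff bounds. If $Y$ is a sum of independent indicators with mean $\mu$, then $\Pr[Y\le\mu/2]\le e^{-\mu/8}$, and $\Pr[Y\ge x]\le(e\mu/x)^x$ for $x>0$. If $\hat p$ is the frequency in $m$ independent trials of an event of probability $p$, then
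$$\Pr\big[|\sqrt{\hat p}-\sqrt p|>\xi\big]\le2e^{-m\xi^2}.\tag{3}$$
The last bound holds because the binary divergence between $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$.

### 7.2 Proofs

**Proof of Lemma 3.1.** Fix $j$ and let $\pi=\Pr[Z_j=1]$. For $x,y\ge0$, put $\mu=(1-\pi)x+\pi y$ and
$$F(x,y)=(1-\pi)x\ln x+\pi y\ln y-\mu\ln\mu.$$
Then $a_j=\sum_cF(p_{0c},p_{1c})$, where $p_{zc}=\Pr[\Phi=c\mid Z_j=z]$. The estimate $\hat a_j$ replaces $p_{zc}$ by $\hat p_{zc}$, the empirical frequency of $(Z_j,\Phi)=(z,c)$ divided by $\Pr[Z_j=z]$.

We first show that $\sqrt F$ is $2$-Lipschitz in each of $\sqrt x$ and $\sqrt y$. Write
$$F=(1-\pi)\big(x\ln\tfrac x\mu-x+\mu\big)+\pi\big(y\ln\tfrac y\mu-y+\mu\big).$$
The first bracket is at least $(\sqrt x-\sqrt\mu)^2$ and the second is nonnegative. With $\tau=\sqrt{x/\mu}\le(1-\pi)^{-1/2}$, this gives $F\ge(1-\pi)\mu(\tau-1)^2$. Also $\tau|\ln\tau|\le\max(1,\tau)|\tau-1|$. Hence, for $x>0$ and $x\ne y$,
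$$\Big|\frac{\partial\sqrt F}{\partial\sqrt x}\Big|=\frac{2(1-\pi)\sqrt\mu\,\tau|\ln\tau|}{\sqrt F}\le2\sqrt{1-\pi}\,\max(1,\tau)\le2.$$
Continuity and symmetry give the claim.

Condition on the value of $U\ge u$, and apply (3) with $\xi=\frac\gamma4\sqrt{\pi_0U/C}$. Except with probability $4Ce^{-m\xi^2}\le u/p$, each of the $2C$ numbers $\sqrt{\hat p_{zc}}$ is within $\xi/\sqrt{\pi_0}$ of $\sqrt{p_{zc}}$. The triangle inequality in $\mathbb R^C$ then gives
$$|\sqrt{\hat a_j}-\sqrt{a_j}|\le4\xi\sqrt{C/\pi_0}=\gamma\sqrt U.$$

On this event, $U\le a_j/(1+\gamma)^2$ implies $j\in B$, and $j\in B$ implies $U\le a_j/(1-\gamma)^2$. Integrate over $U$, using $a_j\le\ln2<1$, $(1+\gamma)^{-2}\ge1-2\gamma$ and $(1-\gamma)^{-2}\le1+3\gamma$. This gives both probability bounds. The cost follows from $\int_u^1dU/U=\ln(1/u)$. □

**Proof of Lemma 3.2.** Differentiating in the inclusion probabilities gives
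$$-\frac d{dq}\mathbb Ef(A_q)=\sum_{i\notin S}\mathbb E\big[f(A_q\cup\{i\})-f(A_q\setminus\{i\})\big]=\frac1q\sum_i\mathbb E\big[f(A_q\cup\{i\})-f(A_q)\big].$$
Therefore $\sum_ig_i(S)=\mathbb Ef(A_{q_0})-f(S)\le R(S)$.

By (1), $\ell$ is nondecreasing and submodular. The function $\Psi$ is a mixture, of total weight $\Lambda$, of functions $W\mapsto\ell(W\cap D)$. So it is nondecreasing, submodular and at most $\Lambda\ell$.

For $W=M\setminus S$, realize $W_q$ as $M\setminus A_q$. Then
$$\psi_i=\int_{q_0}^1\mathbb E\big[f((A_q\cap M)\cup\{i\})-f(A_q\cap M)\big]\frac{dq}q,$$
and (1) gives $0\le\psi_i\le g_i(S)$. Apply the derivative identity to the function $A\mapsto f(A\cap M)$. It yields
$$\sum_{i\in W}\psi_i=\mathbb Ef(A_{q_0}\cap M)-f(S\cap M)\ge\Pr[M\subseteq A_{q_0}]\,\ell(W)\ge(1-kq_0)\ell(W),$$
and $kq_0=\gamma$. □

**Proof of Lemma 3.3.** For a clamping $(A,x_A)$, put $a_i=I(\Phi;X_i\mid X_A=x_A)$, which is $0$ for $i\in A$. Its average over clampings is $g_i(S)/\Lambda$. The claims about direct probes now follow from Lemmas 3.1 and 3.2.

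For a hashed probe, let $a'_j$ be the information between $\Phi$ and $Z_j$ once $A,x_A,h,X^0,X^1$ are fixed. The $Z_j$ are independent, so $\sum_ja'_j\le\ln C$. Lemma 3.1 gives $\mathbb E|B|\le2\ln C+1\le b/8$.

Now fix $A\not\ni i$, $x_A$ and $h$, and let $j=h(i)$. Since $Z_j$ is independent of $(X^0,X^1)$, the argument of (1) gives
$$\mathbb E\,a'_j=I(\Phi;Z_j\mid X^0,X^1)\ge I(\Phi;Z_j\mid X_i^0,X_i^1).$$

Given $Z,X_i^0,X_i^1$, the other unclamped bits have their original product law. Let $\mathcal I(\pi)$ be the mutual information of the channel $x_i\mapsto\Pr[\Phi\in\cdot\mid x_A,x_i]$ under a Bernoulli$(\pi)$ input. The two copies of bit $i$ differ with probability $2\pi_i(1-\pi_i)$, so the right side equals $2\pi_i(1-\pi_i)\mathcal I(1/2)$.

Mutual information is nonnegative and concave in the input law. Hence $2\mathcal I(1/2)\ge\mathcal I(\pi_i)+\mathcal I(1-\pi_i)\ge a_i$, and $\mathbb E\,a'_j\ge\pi_0a_i/2$. Average over the clamping and $h$, and apply Lemma 3.1 with $1-2\gamma\ge1/2$. □

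**Proof of Lemma 3.4.** Each group added in Step 3 belongs to $\mathcal F(k,r)$ and has score above $\rho N$. Indeed, either it has $k$ features, each of score above $\rho N/k$, or it holds the whole prize of the tree. The groups are pairwise disjoint.

Call a sequence $(B_1,\dots,B_N)$ of subsets of $[P]$ *short* if $\sum_s|B_s|\le bN$. By Lemma 3.3 and Markov's inequality, the observed sequence is short with probability at least $7/8$. Since it depends on the hashes, we consider all short sequences at once. There are at most $(eP/b)^{bN}\le P^{bN}$ of them.

Call $(h_1,\dots,h_N)$ *bad* if, for some short sequence, there are $J$ disjoint members $M_1,\dots,M_J$ of $\mathcal F(k,r)$, each of score at least $\rho N$. It suffices to show that $\Pr[\text{bad}]\le1/8$.

Draw $D_1,\dots,D_J$ independently from an optimal $\lambda$ in Definition 2.3, and independently of the hashes. Let $D$ be their union. Let $\mathcal E$ be the event that $w(D)\ge J\rho N$ for some short sequence. Given bad hashes, we have $M_j\subseteq D_j$ for all $j$ with probability at least $e^{-JH}$, and then $\mathcal E$ holds. Thus
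$$\Pr[\mathcal E]\ge e^{-JH}\Pr[\text{bad}].$$

Conversely, fix $D$ and a short sequence. Over the choice of hashes, $w(D)$ is a sum of independent indicators with mean at most $J\alpha k\cdot bN/P$. Hence
$$\Pr[w(D)\ge J\rho N]\le\Big(\frac{e\alpha kb}{\rho P}\Big)^{J\rho N}\le P^{-J\rho N/2}.$$
Since $b\le J\rho/4$, a union bound gives $\Pr[\mathcal E]\le P^{-J\rho N/4}\le e^{-J\rho N/4}$. Therefore
$$\Pr[\text{bad}]\le e^{J(H-\rho N/4)}\le e^{-3}<1/8.\qquad\square$$

**Proof of Proposition 3.5.** Each phase adds at most $Jk$ features, so $|K|\le TJk$.

*One phase.* Condition on the basket $K$ at the start of a phase, and let $K'$ be the basket at its end. Put $p_i=\Pr[h(i)\in B]$ for a hashed probe at $K$. In an attempt with $N$ probes,
$$w_i\ge Np_i/2-\rho N/k\tag{4}$$
holds except with probability $e^{-\rho N/(4k)}$. This is trivial if $p_i\le2\rho/k$, and otherwise follows from the lower Chernoff bound. Summing over $i\in M$ and $N=2^jN_0$, inequality (4) fails somewhere with probability at most
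$$k\sum_{j\ge0}\big(\rho/(2k)\big)^{2^j}\le\rho.$$

When an attempt succeeds, the tree witnessing $M\in\mathcal F(k,r)$ has prize at most $c_0\rho N$. Thus $w(M\setminus K')\le(c_0+1)\rho N$. If (4) holds, it follows that $\sum_{i\in M\setminus K'}p_i\le2(c_0+2)\rho$. Lemma 3.3 and $ku=\rho$ then give
$$\sum_{i\in M\setminus K'}g_i(K)\le8(c_0+3)\Lambda\rho/\pi_0.$$
This sum never exceeds $\ln C$, so its expectation is at most $c_1\Lambda\rho$.

*Progress.* Let $W=M\setminus K$ and $W'=M\setminus K'$. Remove the elements of $W\setminus W'$ one at a time. Submodularity gives
$$\Psi(W)-\Psi(W')\ge\sum_{i\in W\setminus W'}\psi_i.\tag{5}$$
By Lemma 3.2, the right side is at least $\ell(W)/2-\sum_{i\in W'}g_i(K)$, and $\ell(W)\ge\Psi(W)/\Lambda$. Hence
$$\mathbb E\,\Psi(W')\le\Big(1-\frac1{2\Lambda}\Big)\Psi(W)+c_1\Lambda\rho.$$

Initially $\Psi\le\Lambda\ln C$. After $T$ phases, therefore,
$$\mathbb E\,\Psi(M\setminus K)\le\rho\Lambda\ln C+2c_1\Lambda^2\rho\le\varepsilon_0/2.$$
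Inequality (5) also holds with $W'=\varnothing$, which with Lemma 3.2 gives $\ell\le2\Psi$. Finally, $R(M\cap K)=R(M)+\ell(M\setminus K)$, and the residual bound follows.

*Cost.* We have $1/\rho=O(L^2/\varepsilon)$ and $T=O(L^2)$. Both $P$ and $1/u$ are polynomial in $k/\varepsilon$, so a probe costs $O(L^2)$ expected queries.

Let $N^*=\max\{N_0,4(H+3)/\rho\}=O((kL+H)/\rho)$. The attempts up to and including the first with $N\ge N^*$ use $O(N^*)$ probes. By Lemma 3.4, the $j$-th attempt after that is reached with probability at most $4^{-j}$, and it uses $O(2^jN^*)$ fresh probes. So a phase costs $O(N^*L^2)$ expected queries. Multiplying by $T$ completes the proof. □

**Proof of Lemma 3.6.** From $\sum_iy_i^s\le k$ we get $|S_s|\le\alpha k$. If $z$ witnesses $y^s\in\mathcal Y$, then $\alpha z$ satisfies Fact 7.2 for the terminals $\{t\}\cup v(S_s)$. This gives a tree with at most $2\alpha r$ edges.

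Let $\Gamma_s$ be the maximum value in (2), defined also for $s=N_1+1$. Then $\Gamma_1=0$. By strong concavity, every $y\in\mathcal Y$ satisfies
$$\langle\omega^s,y\rangle-\frac{\|y\|_2^2}{4\gamma}\le\Gamma_s-\frac{\|y-y^s\|_2^2}{4\gamma}.$$
Add $\langle\mathbf 1_{B_s},y\rangle$ to both sides and maximize over $y$. This gives
$$\Gamma_{s+1}\le\Gamma_s+\langle\mathbf 1_{B_s},y^s\rangle+\gamma|B_s|\le\Gamma_s+(1/\alpha+\gamma)|B_s|,$$
where the last step uses $B_s\cap S_s=\varnothing$. Since $\mathbf 1_M\in\mathcal Y$,
$$\sum_s|B_s\cap M|-\frac k{4\gamma}\le\Gamma_{N_1+1}\le(1/\alpha+\gamma)\sum_s|B_s|.\tag{6}$$

For every $S$, we have $\ell(M\setminus S)=f(M)-f(M\cap S)\ge R(S)-R(M)$. Conditionally on the past, Lemmas 3.2 and 3.3 therefore give
$$\Lambda\,\mathbb E|B_s\cap M|\ge(1-3\gamma)R(S_s)-R(M)-2k\Lambda u,$$
$$\Lambda\,\mathbb E|B_s|\le(1+3\gamma)R(S_s)+\Lambda u.$$

Let $\bar R$ be the average in the statement. Take expectations in (6), multiply by $\Lambda/N_1$, and use $1/\alpha+\gamma\le1$. We obtain
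$$(1-1/\alpha-7\gamma)\bar R\le R(M)+3\Lambda\rho+\frac{k\Lambda}{4\gamma N_1}\le R(M)+\varepsilon_0.$$
The coefficient on the left is $1/\beta$. □

**Proof of Theorem 3.7.** Let $M$ attain $\mathrm{OPT}$. Condition on the basket, and apply Lemma 3.6 to $M\cap K\in\mathcal F(k,r)$. This gives the size bounds. Together with Proposition 3.5, it also gives
$$\mathbb E\,R(\hat S)\le\beta(\mathrm{OPT}+2\varepsilon_0)=\beta\,\mathrm{OPT}+\varepsilon.$$

The size of $K$ is polynomial in $k/\varepsilon$, so each direct probe costs $O(L^2)$ expected queries. Growing thus costs $O(kL^3/\varepsilon)$, which is dominated by the bound for screening.

By max-flow min-cut, $\mathcal Y$ has a polynomial-size description with one flow per feature. So (2) is solvable by Fact 7.3. An attempt takes $N$ times a polynomial number of steps in expectation, plus at most $J$ calls to Fact 7.1 with prizes of polynomial bit length in the input and $\log N$. Since $H\le k\ln(n+1)$ by Proposition 4.1, the geometric bound on attempts gives expected polynomial time. □

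**Proof of Theorem 3.8.** Run Algorithm 1 with $\varepsilon=\eta/20$. Here $\mathrm{OPT}=0$, and every set that misses an element of $M_0$ has residual at least $\eta$. By Markov's inequality, $M_0\subseteq\hat S$ with probability at least $19/20$.

For each $i\in\hat S$, clamp all other bits at fresh random values and apply the random-level test to $X_i$, with $p=1$ and $u=\eta/16$. By Lemma 3.1, it reports $i$ with probability at least $3\eta/8$ if $i\in M_0$, and at most $\eta/16$ otherwise.

Repeat this $O(\eta^{-1}\ln(2k))$ times, and keep $i$ if its frequency is at least $3\eta/16$. By Chernoff and union bounds, all of the at most $\alpha k$ decisions are correct with probability at least $19/20$. The extra cost is $O(k\eta^{-1}\ln^3(2k/\eta))$. We keep the tree of $\hat S$. □

**Proof of Proposition 4.1.** Taking $\lambda$ uniform on $\mathcal F(k,r)$ gives $H\le\ln|\mathcal F(k,r)|\le k\ln(n+1)$.

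A tree containing $t$ with at most $r$ edges is described by a walk of $2r$ steps that may pause. So there are at most $(\Delta+1)^{2r}$ such trees. The number of sets of at most $k$ features on each is at most
$$\sum_{j\le k}\binom{(r+1)d}j\le d^k(1+1/d)^{(r+1)d}\le d^ke^{r+1}.$$

For the lower bound, let $\nu$ be uniform on the $k$-subsets of the $n'$ features. A set of at most $\alpha k$ features contains such a subset with probability at most $(\alpha k/n')^k$. □

**Proof of Theorem 4.2.** Draw $M$ from an optimal $\nu$ in Definition 2.3. Let $\Phi$ be binary with
$$\Pr[\Phi=1\mid X=x]=\tfrac12+\sigma(-1)^{\sum_{i\in M}x_i}.$$
Take $\sigma=\sqrt{\varepsilon/\pi_0}\le1/2$ for the first claim, and $\sigma=1/2$ for the deterministic claim. In both cases $\mathrm{OPT}=0$.

If $i\in M\setminus S$, Pinsker's inequality gives
$$R(S)\ge R([n]\setminus\{i\})\ge8\sigma^2\pi_i(1-\pi_i)\ge4\varepsilon.$$
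Thus $M\subseteq\hat S$ with probability at least $3/4$. Stop the explainer and output $\varnothing$ if it tries to exceed $12Q$ queries. By Markov's inequality, $M\subseteq\hat S$ still has probability at least $2/3$.

Compare this with the experiment in which $M\sim\nu$ but every answer is a fair coin. There $\hat S$ is independent of $M$, so $\Pr[M\subseteq\hat S]\le e^{-H}$. Each answer contributes at most $4\sigma^2$ to the Kullback–Leibler divergence between the two experiments. The chain rule and data processing give
$$48\sigma^2Q\ge\tfrac23H-\ln2\ge H/3.$$
Substituting the two values of $\sigma$ proves both claims. □
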